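\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Pb}{\bar\Phi}

\begin{document}

\title{Optimal Ordering of Two Substitutable Products under Poisson Demand: NP-Hardness with Fixed Replenishment Time and a Purchasing Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A retailer stocks two products whose customers arrive in independent Poisson streams and may accept the other product after a stockout. Burnetas and Kanavetas showed that the expected profit is submodular, and used this to shorten the search for optimal integer order quantities under a linear capacity constraint. The length of their search grows with the capacity. We prove that, when the data are written in binary, the problem is NP-hard. This holds for a fixed replenishment time, zero holding costs and a purchasing budget as the constraint. The proof constructs instances in which the optimal order of one product reveals the least square root of a given residue modulo a given integer. In the other direction, a fraction $1-\varepsilon$ of the optimal profit can be obtained with $O(\varepsilon^{-1}\log\bar Q)$ profit evaluations, where $\bar Q$ bounds the feasible orders. A running time polynomial in the input length and $\log(1/\varepsilon)$ is impossible unless $\mathrm P=\mathrm{NP}$.
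\end{abstract}

\section{Introduction}

When customers switch between products after a stockout, the order quantities of these products have to be chosen together. The resulting optimization problems are difficult for large assortments, because one must decide which of many products to carry. With two products that source of difficulty disappears. It is then natural to hope for a rule comparable to the critical ratio of the newsvendor, or at least for a fast procedure such as bisection.

\citet{BK} study a basic model of this kind. Two products face independent Poisson demands, a customer who meets a stockout accepts the other product with a given probability, and the integer order quantities satisfy one linear constraint, such as a storage limit or a purchasing budget. The time between replenishments is either fixed or exponential. They prove that the profit is submodular, so that the best order of one product decreases in the order of the other, and they use this to prune an enumeration. Their algorithm still visits every feasible quantity of one product. Its number of steps is therefore exponential in the number of digits of the data. In this paper we ask whether further structural results could remove the enumeration.

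Our main result is that no polynomial algorithm exists unless $\mathrm P=\mathrm{NP}$. The two-product problem is NP-hard for a fixed replenishment time, zero holding costs and a purchasing budget. Such an instance consists of nine numbers written in binary: two demand rates, two substitution probabilities, two retail prices, two wholesale prices and the budget. There is no list of products, periods or demand scenarios in which a combinatorial problem could be placed.

The two directions of substitution play different roles in the proof. Product 1 is expensive and has a very high demand rate. Its best order quantity follows the expected overflow from product 2, which is a strictly convex function of the order of product 2. The profit surface therefore has a curved ridge. Substitution in the opposite direction supplies one more parameter, with which the first four derivatives of the height along the ridge can be made to vanish, in the limit, at one point. Near that point the profit of an integer policy is determined almost entirely by its distance from a parabola. Finding an integer point on this parabola amounts to solving a quadratic congruence. The budget cuts off the part of the ridge that lies higher.

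The hardness is of the weak kind, and the instances have very large rates and very small profit gaps. It limits what exact methods can achieve, and does not say that good policies are hard to find in practice. Indeed, a short argument shows that a fraction $1-\varepsilon$ of the optimal profit requires only $O(\varepsilon^{-1}\log\bar Q)$ profit evaluations, where $\bar Q$ bounds the feasible orders. Our lower bound does not cover exponential replenishment times, or the special constraint $Q_1+Q_2\le C$.

The shape of the profit function under substitution has a long history. \citet{PG} give conditions for concavity with two products when a fixed fraction of unmet demand switches, and \citet{NR} study such a model with many products. For customers who arrive in sequence, \citet{MvR} prove that the sales of a product are concave in its own stock, and show by example that the total profit need not be quasiconcave. Such examples defeat local search, but give no lower bound on computation.

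Hardness results for substitution models include those of \citet{GLS} for dynamic substitution and of \citet{ZXS} for the newsvendor problem with customer-driven substitution. In both, the number of products grows with the input. \citet{FHZ} give recent approximation guarantees and review that literature. We know of no earlier hardness result for stockout substitution under Poisson demand with a bounded number of products.

The closest result in spirit is due to \citet{ST}. They consider deterministic joint replenishment with fixed ordering costs and integer reorder intervals. They show that two items already make it as hard as factoring, and that one variant is NP-complete under randomized reductions if the Riemann hypothesis holds. There the arithmetic comes from the coincidence of periodic orders. In our model the replenishment epochs are given, and the arithmetic has to be extracted from Poisson expectations. We reduce from the quadratic congruence problem of \citet{MA}. The device of expressing it through the penalty $(u^2-\alpha-bv)^2$ appears in \citet{DHKW}, where it shows that quartic minimization over the integer points of a polygon is NP-hard. The cubic case is polynomial \citep{DHWZ}. Our contribution is to realize this penalty, with enough precision and at the global optimum, inside the unmodified inventory model.

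Section \ref{model} states the model and gives a formula for the sales. Section \ref{construction} constructs the instances and expands their profit function. Section \ref{hardness} proves the lower bound, Section \ref{algorithm} gives the complementary upper bounds, and Section \ref{conclusions} lists open cases. Three technical proofs are in the appendix.

\section{Model description}\label{model}

We follow \citet{BK}. Each replenishment cycle starts with $Q_i$ units of product $i$, $i=1,2$, and lasts for a time $T$. Customers of class $i$ prefer product $i$ and arrive in a Poisson process of rate $\lambda_i$. Each class 1 customer is \emph{willing} to substitute with probability $p_{12}$, and each class 2 customer with probability $p_{21}$. The two processes, these marks and $T$ are independent. A customer buys one unit of the preferred product if it is in stock. Otherwise a willing customer buys one unit of the other product if possible. All remaining demand is lost.

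Let $r_i,c_i,h_i\ge0$ be the retail price, the wholesale price and the cost of a unit left at the end of the cycle. If $S_i$ denotes the sales of product $i$ in a cycle, the expected profit per unit time is $\pi=\pi_1+\pi_2$, where
\[
\pi_i(Q_1,Q_2)=\frac{(r_i+h_i)E(S_i)-(c_i+h_i)Q_i}{E(T)} .
\]
For given $a_1,a_2,C>0$ the ordering problem is
\begin{equation}\label{problem}
\max\{\pi(Q_1,Q_2):\ a_1Q_1+a_2Q_2\le C,\ Q_1,Q_2\in\mathbb Z_{\ge0}\}.
\end{equation}
The choice $a_i=c_i$ is a purchasing budget. In statements about running time, the data are rational numbers written in binary.

Let $D_i$ be the number of class $i$ customers in a cycle. Let $B_1$ be the number of willing customers among the class 2 customers who come after the first $Q_2$ of that class, and define $B_2$ symmetrically. Given $(D_1,D_2)$,
\[
B_1\sim\mathrm{Bin}\big((D_2-Q_2)^+,p_{21}\big),\qquad
B_2\sim\mathrm{Bin}\big((D_1-Q_1)^+,p_{12}\big).
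\]
When $T$ is fixed, $B_i$ is independent of $D_i$. The following observation replaces the transient analysis of the inventory process.

\begin{lem}\label{sales}
On every sample path, $S_i=\min\{Q_i,D_i+B_i\}$ for $i=1,2$.
\end{lem}

\begin{proof}
As long as product 1 is in stock, no class 1 customer has bought product 2. During this time a class 2 customer finds product 2 sold out exactly when at least $Q_2$ class 2 customers came earlier. Hence, until its stock is exhausted, product 1 is bought by precisely the customers counted in $D_1+B_1$. The case $i=2$ is symmetric.
\end{proof}

\section{Construction of the Hard Instances}\label{construction}

In this section we associate an inventory system with each pair of integers $0\le\alpha<b$, for $b$ larger than an absolute constant. We first allow real parameters, and round them in Section \ref{hardness}. All constants implied by $O(\cdot)$ and $\asymp$ are absolute, and $\Delta s_y=s_{y+1}-s_y$.

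We begin by locating the flat point of the ridge in the normal limit. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
\[
\Pb=1-\Phi,\qquad L(q)=\phi(q)-q\Pb(q),\qquad M=\Pb/\phi,\qquad R=\Phi M-L .
\]
Thus $L$ is the normal loss function and $M$ is the Mills ratio. The function $g$ in the next lemma will be the limiting slope of the profit along the ridge. The lemma is proved in Appendix \ref{app:limit}.

\begin{lem}\label{limit}
The function $R''$ has exactly one positive zero $q_*$, and $R'''(q_*)>0$. There are constants $\beta_*\in\mathbb R$, $\gamma_*>0$ and $\kappa_*>0$ such that
\[
g(q)=\Phi(q)L(q)-\beta_*\Pb(q)+\gamma_*\phi(q)-\kappa_*
\]
has the following properties.
\begin{itemize}
\item[(i)] $g(q_*)=g'(q_*)=g''(q_*)=g'''(q_*)=0$ and $g''''(q_*)<0$.
\item[(ii)] $g$ is strictly decreasing on $[q_*,\infty)$.
\item[(iii)] $\chi(q)=g(q)+\Pb(q)\big(L(q)-L(q_*)\big)$ is strictly decreasing on $(-\infty,q_*]$.
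\end{itemize}
\end{lem}

The normal approximation is too coarse to compare neighboring integer policies, so the constants must be adjusted to the Poisson distribution. Set
\[
T=1,\quad h_1=h_2=0,\quad \sigma=b^{13},\quad \lambda_1=n=\sigma^{12},\quad \lambda_2=\lambda=\sigma^2 .
\]
For integers $y$ define
\begin{gather*}
f_y=P(D_2=y),\qquad F_y=P(D_2\le y),\qquad G_y=1-F_y,\\
m_y=E(D_2-y)^+,\qquad V_y=\mathrm{Var}\big((D_2-y)^+\big).
\end{gather*}
The identity $(D_2-y)^+=(D_2-y-1)^++1\{D_2>y\}$ gives
\begin{equation}\label{differences}
\Delta m_y=-G_y,\qquad -\Delta V_y=F_yG_y+2F_ym_{y+1}=F_y(m_y+m_{y+1}).
\end{equation}
Fix an integer $y_0$ with $|y_0-\lambda-q_*\sigma|\le1$, and consider the sequence
\begin{equation}\label{gy}
g_y=\frac{F_y(m_y+m_{y+1})}{2\sigma}-\beta G_y+\gamma\sigma f_y-\kappa .
\end{equation}
Appendix \ref{app:flat} transfers Lemma \ref{limit} to this sequence in the following form.

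\begin{lem}\label{flat}
For large $\sigma$, the equations $g_{y_0}=g_{y_0+1}=g_{y_0+2}=0$ have a unique solution $(\beta,\gamma,\kappa)$, and it equals $(\beta_*,\gamma_*,\kappa_*)+O(1/\sigma)$. For this solution and an absolute constant $K$:
\begin{itemize}
\item[(i)] $|g_{y_0+j}|\le Kj^4/\sigma^4$ for $|j|\le\sigma$.
\item[(ii)] $g_y\le K/\sigma^4$ for all $y\ge y_0$.
\item[(iii)] For every $\delta>0$ there is $d>0$ such that, for large $\sigma$,
\[
g_y+G_y(m_y-m_{y_0})/\sigma\ge d\qquad\text{whenever }0\le y\le y_0-\delta\sigma .
\]
\end{itemize}
Moreover, $G_{y_0}\asymp1$, $f_{y_0+1}\asymp1/\sigma$, $m_{y_0}=O(\sigma)$, and $\Delta^3m_y=O(\sigma^{-2})$ uniformly in $y$.
\end{lem}

We can now specify the remaining parameters. Write $G=G_{y_0}$ and $f=f_{y_0+1}$. Choose an integer $N$ within distance $1$ of $\sqrt{2G/(bf)}$, so that $N\asymp b^6$, and let
\[
p=\frac1{NG},\qquad \xi=pm_{y_0}+\frac{\alpha}{Nb},\qquad \eta=\frac{G^2}{8Nb^3\sigma}.
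\]
Let $\omega=P(D_1=n)$ and $\theta=P(D_1<n)$. Then $\omega\asymp\sigma^{-6}$ by Stirling's formula, and $\theta\to1/2$. The prices and substitution probabilities are
\begin{equation}\label{parameters}
\begin{aligned}
r_1&=1/\omega, & r_2&=p\theta r_1+\tfrac12p^2-p\xi-p^2\beta\sigma,\\
c_1&=(1-\theta)r_1-\tfrac12+\xi,\qquad & c_2&=p^2(\kappa+\eta)\sigma,\\
p_{21}&=p, & p_{12}&=\frac{p^2\gamma\sigma^2}{r_2n\omega}.
\end{aligned}
\end{equation}
Since $p\asymp b^{-6}$, $\xi=O(b^7)$ and $\gamma_*,\kappa_*>0$, all six numbers are positive, with
\begin{equation}\label{sizes}
r_1\asymp c_1\asymp r_1-c_1\asymp\sigma^6,\qquad r_2\asymp p\sigma^6,\qquad c_2\asymp b,\qquad p_{12}\asymp p\sigma^{-10}.
\end{equation}
In particular $0<c_i<r_i$ and $0<p_{12},p_{21}<1$.

To describe the profit of this system, define
\[
H_y=-\tfrac12V_y+\beta\sigma m_y+\gamma\sigma^2F_{y-1}-(\kappa+\eta)\sigma y .
\]
By \eqref{differences} and \eqref{gy},
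\begin{equation}\label{slope}
\Delta H_y=\sigma(g_y-\eta).
\end{equation}
The next lemma shows that, in the coordinates $Q_1=n-u$ and $Q_2=y$, the profit has a ridge along the curve $u=\xi-pm_y$, with height $p^2H_y$ up to a constant.

\begin{lem}\label{expansion}
There is a number $\pi_0$ such that, uniformly over integers $0\le u\le\sigma$ and $y\ge0$,
\begin{equation}\label{ridge}
\pi(n-u,y)=\pi_0-\tfrac12(u+pm_y-\xi)^2+p^2H_y+O(\sigma^{-2}).
\end{equation}
For $\sigma<u\le n$ and $y\ge0$ we have $\pi(n-u,y)\le\pi(n-\sigma,y)$.
\end{lem}

\begin{proof}
We start with product 1. For integers $z\ge0$ let $\psi(z)=E(n-z-D_1)^+$. By Lemma \ref{sales} and the independence of $D_1$ and $B_1$,
\[
E(S_1)=n-u-E\psi(Z),\qquad Z=u+B_1 .
\]
We have $\psi(z+1)-\psi(z)=-\theta+\sum_{k=1}^zP(D_1=n-k)$. Since $P(D_1=n-k)=\omega\prod_{l=0}^{k-1}(1-l/n)$,
\begin{equation}\label{mode}
\omega(1-k^2/n)\le P(D_1=n-k)\le\omega\qquad(k\ge0).
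\end{equation}
Summing twice yields
\[
r_1\psi(z)=r_1\psi(0)-r_1\theta z+\tfrac12z(z-1)+O(z^4/n).
\]
Now $E(Z)=u+pm_y$ and $\mathrm{Var}(Z)=p^2V_y+p(1-p)m_y$, so that
\[
E\big(Z(Z-1)\big)=(u+pm_y)^2+p^2V_y-p^2m_y-u .
\]
Also $Z\le\sigma+D_2$, whence $E(Z^4)/n=O(\sigma^{-4})$. Using the value of $c_1$, we obtain
\begin{equation}\label{first}
\pi_1=\mathrm{const}+\xi u+\big(p\theta r_1+\tfrac12p^2\big)m_y-\tfrac12(u+pm_y)^2-\tfrac12p^2V_y+O(\sigma^{-4}).
\end{equation}

For product 2, Lemma \ref{sales} gives $S_2=\min\{y,D_2\}+\min\{(y-D_2)^+,B_2\}$. For integers $k\ge1$ and $B\ge0$ we have $B-B(B-1)\le\min\{k,B\}\le B$. As $B_2$ is independent of $D_2$,
\[
E(S_2)=\lambda-m_y+F_{y-1}E(B_2)+O\big(E(B_2(B_2-1))\big).
\]
The identity $E(D_1-n)^+=n\omega$ gives $E(B_2)=p_{12}(n\omega+O(u))$. Furthermore, $E(B_2(B_2-1))\le p_{12}^2(n+u^2)$. By \eqref{sizes}, $r_2p_{12}u=O(\sigma^{-3})$ and $r_2p_{12}^2(n+u^2)=O(\sigma^{-2})$. Therefore
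\begin{equation}\label{second}
\pi_2=r_2\lambda-r_2m_y+p^2\gamma\sigma^2F_{y-1}-c_2y+O(\sigma^{-2}).
\end{equation}
Adding \eqref{first} and \eqref{second} and inserting $r_2$ and $c_2$ proves \eqref{ridge}.

Finally let $u>\sigma$, and raise $Q_1$ from $n-u$ to $n-u+1$. By Lemma \ref{sales} and \eqref{mode}, $E(S_1)$ increases by at least
\[
P(D_1\ge n-\sigma)\ge1-\theta+\sigma\omega/2,
\]
while $E(S_2)$ decreases by at most $p_{12}$. The profit thus changes by at least $\sigma/2-\xi-r_2p_{12}>0$, which proves the last assertion.
\end{proof}

\section{Hardness under Fixed Replenishment Time}\label{hardness}

In this section we show that the best integer policy with $Q_1\le n$ solves the congruence
\begin{equation}\label{congruence}
u^2\equiv\alpha\pmod b .
\end{equation}
Write $y=y_0+j$. Up to an additive constant, the main term of \eqref{ridge} equals $\Lambda(u,j)/(Nb)^2$, where
\begin{gather*}
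\Lambda(u,j)=-\tfrac12\rho(u,j)^2+W_j,\\
\rho(u,j)=Nbu+\frac bG(m_y-m_{y_0})-\alpha,\qquad
W_j=\frac{b^2}{G^2}(H_y-H_{y_0}).
\end{gather*}
By \eqref{slope} and the choice of $\eta$,
\begin{equation}\label{W}
W_0=0,\qquad \Delta W_j=\frac{b^2\sigma}{G^2}\,g_{y_0+j}-\frac1{8Nb}.
\end{equation}
Let $J=2Nb$, so that $J\asymp b^7$.

\begin{lem}\label{root}
Suppose that \eqref{congruence} is solvable, and let $u_*$ be its least nonnegative solution.
\begin{itemize}
\item[(i)] There is an integer $0\le j_*\le J$ with $\Lambda(u_*,j_*)=-u_*/(8b)+O(b^{-2})$.
\item[(ii)] For all integers $u\ge0$ with $u\ne u_*$, and all integers $j\ge-y_0$,
\[
\Lambda(u,j)\le-(u_*+1)/(8b)+O(b^{-2}).
\]
\end{itemize}
\end{lem}

\begin{proof}
Since $u_*+1\le b$, any pair with $\Lambda(u,j)\le-1/5$ satisfies the inequality in (ii). We distinguish four ranges of $j$.

\smallskip\noindent{\bf (a)} Let $0\le j\le J$. By \eqref{W} and Lemma \ref{flat}(i),
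\begin{equation}\label{Wlocal}
W_j=-\frac{j}{8Nb}+O\Big(\frac{b^2J^5}{\sigma^3}\Big)=-\frac{j}{8Nb}+O(b^{-2}).
\end{equation}
From $\Delta m_{y_0}=-G$, $\Delta^2m_{y_0}=f$ and $\Delta^3m_y=O(\sigma^{-2})$ we get
\[
\frac bG(m_y-m_{y_0})=-bj+\frac{bf}{2G}j^2+O\Big(\frac{bJ}{\sigma}+\frac{bJ^3}{\sigma^2}\Big).
\]
The error is $O(b^{-4})$. Also $bf/(2G)=N^{-2}(1+O(b^{-6}))$ and $(j/N)^2\le4b^2$. In terms of the integer $v=j-Nu$, it follows that
\begin{equation}\label{rholocal}
\rho(u,j)=(j/N)^2-\alpha-bv+O(b^{-4}).
\end{equation}
If $|v|>5b$, then $|\rho|\ge1$, and \eqref{Wlocal} gives $\Lambda\le-1/5$. If $|v|\le5b$, then $j/N=u+O(b^{-5})$ and $u=O(b)$. In this case \eqref{Wlocal} and \eqref{rholocal} become
\[
W_j=-\frac u{8b}+O(b^{-2}),\qquad \rho(u,j)=(u^2-\alpha-bv)+O(b^{-4}).
\]
If the integer $u^2-\alpha-bv$ is nonzero, then again $\Lambda\le-1/5$. If it is zero, then $u$ solves \eqref{congruence} and $\Lambda=-u/(8b)+O(b^{-2})$. This proves (ii) in the present range. It also proves (i), because $v_*=(u_*^2-\alpha)/b$ is an integer in $[0,b)$ and $j_*=Nu_*+v_*$ lies in $[0,J]$.

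\smallskip\noindent{\bf (b)} Let $j>J$. We have $b^2\sigma^{-3}=b^{-37}$ and $1/(Nb)\asymp b^{-7}$. By \eqref{W} and Lemma \ref{flat}(ii), $W$ is therefore decreasing on the nonnegative integers. Hence
\[
\Lambda(u,j)\le W_J=-\tfrac14+O(b^{-2})\le-\tfrac15 .
\]

\smallskip\noindent{\bf (c)} Let $j=-k$ with $k\ge1$. Since $G_y\ge G$ for $y\le y_0$,
\[
\rho(u,-k)\ge\rho(0,-k)\ge bk-\alpha\ge1 .
\]
For all negative $j$ it is thus enough to bound $\Lambda(0,j)$. By \eqref{W} and Lemma \ref{flat}(i), there is an absolute constant $K'$ with
\[
W_{-k}\le\frac{k}{8Nb}+\frac{K'b^2k^5}{\sigma^3}\qquad(1\le k\le\sigma).
\]
Fix $\delta\in(0,1)$ with $K'\delta^3\le1/16$. For $k=1$ we get $\Lambda(0,-1)\le-1/2+o(1)$. For $2\le k<\delta\sigma$ we have $\rho(0,-k)\ge bk/2$, and so
\[
\Lambda(0,-k)\le-\frac{b^2k^2}{8}+k+\frac{b^2k^2}{16}\le-1 .
\]

\smallskip\noindent{\bf (d)} Let $-y_0\le j\le-\delta\sigma$. From $\rho(0,j+1)=\rho(0,j)-bG_y/G$ and \eqref{slope},
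\begin{align*}
\Lambda(0,j+1)-\Lambda(0,j)
&=\frac{b^2}{G^2}\Big[G_y\Big(m_y-m_{y_0}-\frac{G_y}2-\frac{\alpha G}b\Big)+\sigma(g_y-\eta)\Big]\\
&=\frac{b^2\sigma}{G^2}\Big[g_y+\frac{G_y(m_y-m_{y_0})}{\sigma}+O(1/\sigma)\Big].
\end{align*}
This is positive by Lemma \ref{flat}(iii). So $\Lambda(0,j)$ is at most its value at the least integer greater than $-\delta\sigma$, and that value is below $-1/5$ by (c).
\end{proof}

The parameters \eqref{parameters} involve Poisson probabilities with exponentially large means. Appendix \ref{app:compute} shows that they can nevertheless be approximated quickly.

\begin{lem}\label{compute}
In time polynomial in $\log b$ one can compute admissible integers $y_0$ and $N$, and rational numbers within $\sigma^{-20}$ of the six parameters in \eqref{parameters}.
\end{lem}

We are now ready for the main results.

\begin{thm}\label{encoding}
There are a constant $b_0$ and a deterministic polynomial time algorithm with the following property. Given integers $b\ge b_0$ and $0\le\alpha<b$ in binary, it produces a rational instance of \eqref{problem} with
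\[
T=1,\quad h_i=0,\quad a_i=c_i,\quad 0<c_i<r_i,\quad 0<p_{12},p_{21}<1,
\]
and with rates $\lambda_1=b^{156}$ and $\lambda_2=b^{26}$. If $u^2\equiv\alpha\pmod b$ is solvable and $u_*$ is its least nonnegative solution, then every feasible policy with profit within $b^{-16}$ of the optimum satisfies
\[
Q_1=\lambda_1-u_* .
\]
\end{thm}

\begin{proof}
Take the rational parameters of Lemma \ref{compute}, and mark them and their profit function with a hat. By \eqref{sizes} they satisfy the stated inequalities. Impose the budget
\[
\hat c_1Q_1+\hat c_2Q_2\le\hat c_1\big(n+\tfrac12\big).
\]
By \eqref{sizes}, every feasible policy has $Q_1\le n$ and $Q_2=O(\sigma^{18})$. Every policy with $Q_1\le n$ and $Q_2\le2\lambda$ is feasible. In particular $(n-u_*,y_0+j_*)$ is feasible.

Rounding the prices changes the profit of a feasible policy by at most $2\sigma^{-20}(Q_1+Q_2)$. Rounding the substitution probabilities changes each $E(S_i)$ by at most $\sigma^{-20}n$, as is seen by coupling the marks in Lemma \ref{sales}. The prices are $O(\sigma^6)$, so $\hat\pi=\pi+O(\sigma^{-2})$ on the feasible set.

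Let $(n-u,y)$ be feasible with $u\ne u_*$. Apply Lemmas \ref{expansion} and \ref{root}, first replacing $u$ by $\sigma$ in the upper bound for $\pi$ if $u>\sigma$. We obtain
\[
\hat\pi(n-u_*,y_0+j_*)-\hat\pi(n-u,y)\ge\frac1{(Nb)^2}\Big(\frac1{8b}-O(b^{-2})\Big)-O(b^{-26}).
\]
The right side is of order $b^{-15}$, and exceeds $b^{-16}$ for large $b$.
\end{proof}

\begin{thm}\label{nphard}
With data written in binary, finding an optimal policy for \eqref{problem} is NP-hard, even when $T=1$, $h_1=h_2=0$ and $a_i=c_i$. Unless $\mathrm P=\mathrm{NP}$, no algorithm for these instances finds a feasible policy with at least $1-\varepsilon$ times the optimal profit in time polynomial in the input length and $\log(1/\varepsilon)$.
\end{thm}

\begin{proof}
\citet{MA} proved that the following problem is NP-complete: given natural numbers $\alpha,b,\bar u$ in binary, decide whether $u^2\equiv\alpha\pmod b$ for some integer $0\le u\le\bar u$. We may assume $0\le\alpha<b$, and the cases $b<b_0$ are decided by enumeration.

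Construct the instance of Theorem \ref{encoding}, find an optimal policy, and put $u=\lambda_1-Q_1$. Answer yes if $u\le\bar u$ and $u^2\equiv\alpha\pmod b$, and no otherwise. A yes answer is correct because it exhibits a solution. Conversely, if a solution in $[0,\bar u]$ exists, then $u=u_*\le\bar u$ and the answer is yes.

The optimal profit of the instance is at most $(\hat r_1+\hat r_2)(\lambda_1+\lambda_2)=O(b^{234})$. With $\varepsilon=b^{-251}$ and $b$ large, a policy earning $1-\varepsilon$ times the optimum is within $b^{-16}$ of it. Such a policy can be used in the same way, which proves the second assertion.
\end{proof}

\section{Optimization Algorithm}\label{algorithm}

In this section we record two improvements of the search of \citet{BK} that remain possible. Both combine their submodularity property with standard tools, namely matrix searching and geometric rounding. Let $\bar Q=2+\max_i\lfloor C/a_i\rfloor$. Their algorithm uses $O(\bar Q^2)$ evaluations of the profit.

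\begin{thm}\label{upper}
Let $T$ have any distribution with finite positive mean. An optimal policy for \eqref{problem} can be found with $O(\bar Q)$ exact evaluations of $\pi$. For $0<\varepsilon<1$, a feasible policy with at least $1-\varepsilon$ times the optimal profit can be found with $O(\varepsilon^{-1}\log\bar Q)$ exact evaluations.
\end{thm}

\begin{proof}
The minimum of two numbers is a supermodular function of them, and $B_i$ is a nonincreasing function of the other product's order. By Lemma \ref{sales}, each $S_i$ is therefore submodular on every sample path. This recovers the submodularity of $\pi$.

The function $\pi-\Theta\,(a_1Q_1+a_2Q_2-C)^+$ is then submodular for every $\Theta>0$. Take $\Theta$ so large that it is negative at all infeasible points of $\{0,\dots,\bar Q\}^2$. Since $\pi(0,0)=0$, its maximum on any subgrid containing the origin is attained at a best feasible point of that subgrid. The algorithm of \citet{SMAWK} finds all row maxima of a supermodular $k\times l$ matrix from $O(k+l)$ entries. After reversing the order of the columns, it finds the best feasible point of a $k\times k$ subgrid with $O(k)$ evaluations. The full grid gives the first assertion.

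For the second, keep in each coordinate only $0$ and the numbers $\lceil(1+\varepsilon)^l\rceil\le\bar Q$, $l\ge0$. Let $Q$ be optimal. If $\pi_i(Q)\le0$, put $Q_i'=0$. Otherwise let $Q_i'$ be the largest grid value not exceeding $Q_i$, so that $Q_i'\ge(1-\varepsilon)Q_i$. The policy $Q'$ is feasible. By Lemma \ref{sales}, $\pi_i$ is concave in $Q_i$, vanishes at $Q_i=0$, and is nonincreasing in the other order. Hence $\pi_i(Q')\ge(1-\varepsilon)\pi_i(Q)$ for both $i$.
\end{proof}

\section{Conclusions and Extensions}\label{conclusions}

We have shown that the two-product ordering problem with Poisson demand and partial substitution is NP-hard for binary data, under a fixed replenishment time and a purchasing budget. Submodularity makes the number of profit evaluations linear in the range of the orders, and logarithmic if a fixed relative error is tolerated. Unless $\mathrm P=\mathrm{NP}$, no additional structural property can lead to an exact polynomial algorithm for the general model.

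The construction uses three features of the model, and each suggests a special case that we leave open. First, the constraint must cut off the ridge on the side of large $Q_1$. A budget does so because product 2 is very cheap, whereas $Q_1+Q_2\le C$ cuts the other side. The complexity with this constraint, or with no constraint, is not settled here. Second, the coefficient $\gamma_*$ is strictly positive, which requires substitution in both directions. One-way substitution may be easier. Third, the expansion in Lemma \ref{expansion} relies on the independence of the two cycle demands. This independence fails when the cycle length is random, so the exponential model of \citet{BK} needs a different argument.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{limit} (Flat point in the normal limit)}\label{app:limit}

We use the representation $M(q)=\int_0^\infty e^{-qt-t^2/2}\,dt$. It shows that $M'<0<M''$ and that $M'(q)\to0$ as $q\to\infty$. By H\"older's inequality, $M$ and $M''$ are log-convex. From $L'=-\Pb$ and $\phi M=\Pb$,
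\[
R'=2\Pb+\Phi M',\qquad \frac{R''}{\phi}=M'-2+Y,\qquad\text{where } Y(q)=M(-q)M''(q).
\]
The function $Y$ is log-convex, hence convex. Since $M(0)=M''(0)=\sqrt{\pi/2}$, we have $Y(0)<2$, and so $R''(0)<0$. For $q\ge0$,
\[
M(-q)\ge\frac1{2\phi(q)},\qquad M''(q)\ge e^{-q}\int_0^1t^2e^{-t^2/2}\,dt .
\]
Thus $Y(q)\to\infty$, and $R''$ has a positive zero.

At any positive zero $q$ we have $Y(q)=2-M'(q)>Y(0)$, so $Y'(q)>0$ by convexity. Consequently $R'''(q)=\phi(q)(M''(q)+Y'(q))>0$. Every positive zero is therefore a crossing from negative to positive values, and there is only one, which we call $q_*$. On $(q_*,\infty)$ the function $R'$ increases strictly to its limit $0$. Hence $R'(q_*)<0$.

Put $\gamma_*=-R'(q_*)>0$ and $\beta_*=R(q_*)+\gamma_*q_*$, and choose $\kappa_*$ so that $g(q_*)=0$. Differentiation gives
\[
\frac{g'(q)}{\phi(q)}=\beta_*-\gamma_*q-R(q)=-\big[R(q)-R(q_*)-R'(q_*)(q-q_*)\big].
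\]
Property (i) follows from $R''(q_*)=0<R'''(q_*)$. Property (ii) follows from the strict convexity of $R$ on $[q_*,\infty)$. As $g(q)\to-\kappa_*$ when $q\to\infty$, property (ii) also gives $\kappa_*>0$.

Finally,
\begin{equation}\label{chi}
\chi=L-\big(L(q_*)+\beta_*\big)\Pb+\gamma_*\phi-\kappa_*,
\end{equation}
so that $\chi'(q)/\phi(q)=L(q_*)+\beta_*-\gamma_*q-M(q)$. This function is concave. At $q_*$ its value is $L+R-M=-\Pb M<0$, and its slope is $R'-M'=\Pb\,(2-M')>0$. It is therefore negative on $(-\infty,q_*]$, which proves (iii).

\subsection{Proof of Lemma \ref{flat} (Flat point for Poisson demand)}\label{app:flat}

Write $q_y=(y-\lambda)/\sigma$. We first collect three standard estimates. For fixed $k\ge0$, Fourier inversion gives
\[
\sigma^{k+1}\Delta^kf_y=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}\big[\sigma(e^{-\mathrm is/\sigma}-1)\big]^k\,e^{-\mathrm isq_y}\,e^{A(s)}\,ds,
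\]
where $A(s)=\lambda(e^{\mathrm is/\sigma}-1-\mathrm is/\sigma)$. On the range of integration, $\mathrm{Re}\,A(s)\le-s^2/5$ and $|A(s)+s^2/2|\le|s|^3/(6\sigma)$. Hence
\[
|e^{A(s)}-e^{-s^2/2}|\le|s|^3e^{-s^2/5}/(6\sigma).
\]
The expression in square brackets has modulus at most $|s|$ and equals $-\mathrm is+O(s^2/\sigma)$. Comparing with the inversion formula for $\phi^{(k)}$, we get, uniformly in $y$,
\begin{equation}\label{local}
\sigma^{k+1}\Delta^kf_y=\phi^{(k)}(q_y)+O(1/\sigma).
\end{equation}
The Berry--Esseen theorem, applied to a sum of $\lambda$ Poisson variables of mean one, gives
\begin{equation}\label{BE}
G_y=\Pb(q_y)+O(1/\sigma).
\end{equation}
The identity $m_y=\lambda f_y+(\lambda-y)G_y$ then yields
\begin{equation}\label{loss}
m_y/\sigma=L(q_y)+O\big((1+|q_y|)/\sigma\big).
\end{equation}
For any $X$ with mean $0$ and variance $1$, and any $q\neq0$, we have $0\le E(X-q)^+-(-q)^+\le1/|q|$. So the error in \eqref{loss} is also at most $1/|q_y|$, and it tends to zero uniformly in $y$. The last sentence of the lemma follows from these estimates and $\Delta^2m_y=f_{y+1}$.

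Say that a sequence $s_y$ \emph{tracks} a smooth function $s$ if
\[
\sigma^k\Delta^ks_y=s^{(k)}(q_y)+O(1/\sigma),\qquad k=0,\dots,4,
\]
uniformly for $q_y$ in bounded sets. By \eqref{local}--\eqref{loss}, together with $\Delta m_y=-G_y$ and $\Delta G_y=-f_{y+1}$, the sequences $\sigma f_y$, $G_y$, $F_y$ and $m_y/\sigma$ track $\phi$, $\Pb$, $\Phi$ and $L$. Tracking is preserved by unit shifts, by sums and, through the Leibniz rule for differences, by products. Thus the first term of \eqref{gy} tracks $\Phi L$.

The three equations of the lemma are equivalent to $\sigma^k\Delta^kg_{y_0}=0$ for $k=0,1,2$. This is a linear system in $(\beta,\gamma,\kappa)$. Its coefficients are within $O(1/\sigma)$ of those of the system
\[
(\Phi L-\beta\Pb+\gamma\phi-\kappa)^{(k)}(q_*)=0,\qquad k=0,1,2,
\]
which is solved by $(\beta_*,\gamma_*,\kappa_*)$. The latter system is nonsingular. Indeed, the derivative of $-\beta\Pb+\gamma\phi-\kappa$ is $(\beta-\gamma q)\phi(q)$, which has a double zero only if $\beta=\gamma=0$, and the homogeneous equation for $k=0$ then forces $\kappa=0$. This proves the first assertion, and shows that $g_y$ tracks $g$.

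Since $g'''(q_*)=0$, we have $\Delta^3g_{y_0+j}=O((1+|j|)\sigma^{-4})$ for $|j|\le\sigma$. The sequence and its first two differences vanish at $y_0$. Summing three times, in either direction, gives (i).

Since $g''''(q_*)<0$, there are constants $\delta_0,d_0>0$ such that $\Delta^4g_{y_0+j}\le-d_0\sigma^{-4}$ for $0\le j\le\delta_0\sigma$. In this range Newton's formula gives, for some constant $K_0$,
\begin{align*}
g_{y_0+j}&=\binom j3\Delta^3g_{y_0}+\sum_{l=0}^{j-4}\binom{j-1-l}{3}\Delta^4g_{y_0+l}\\
&\le\sigma^{-4}\Big[K_0\binom j3-d_0\binom j4\Big].
\end{align*}
The bracket is bounded above over all $j\ge0$. For $j>\delta_0\sigma$ we have $q_y\ge q_*+\delta_0/2$, and $L$ is bounded there. The uniform estimates and Lemma \ref{limit}(ii) give
\[
g_y=g(q_y)+o(1)\le g(q_*+\delta_0/2)+o(1)<0 .
\]
This proves (ii).

Finally, $F_y+G_y=1$ and $m_{y+1}=m_y-G_y$ imply
\[
g_y+\frac{G_y(m_y-m_{y_0})}\sigma=\frac{m_y}\sigma-\Big(\frac{m_{y_0}}\sigma+\beta\Big)G_y+\gamma\sigma f_y-\kappa+O(1/\sigma).
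\]
By \eqref{chi}, the right side is $\chi(q_y)+o(1)$ uniformly in $y$. If $y\le y_0-\delta\sigma$, then $q_y\le q_*-\delta/2$, and Lemma \ref{limit}(iii) gives $\chi(q_y)\ge\chi(q_*-\delta/2)>\chi(q_*)=0$. This proves (iii).

\subsection{Proof of Lemma \ref{compute} (Computation of the parameters)}\label{app:compute}

On a fixed bounded interval, $\phi$ and $\Phi$ can be evaluated from their power series in time polynomial in the number of digits required. The same holds for $R''$, because $M'=qM-1$ and $M''=M+qM'$. By Lemma \ref{limit}, there is a fixed rational interval around $q_*$ on which $R'''$ is bounded below by a positive constant. Bisection on this interval, stopped early if $|R''|$ is already small enough, finds $q_*$ to within $1/(2\sigma)$ in polynomial time. Rounding gives an admissible $y_0$.

Let $\Gamma_y$ be a sum of $y$ independent exponential variables of mean one. A Poisson variable of mean $\nu$ is less than $y$ with probability $P(\Gamma_y>\nu)$. The exponential distribution has a density and moments of all orders. The Edgeworth expansion \citep[Section XVI.4]{Feller} therefore gives, for every fixed $k$ and uniformly in $t$,
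\[
P\big(\Gamma_y\le y+t\sqrt y\big)=\Phi(t)+\phi(t)\sum_{l=1}^ky^{-l/2}P_l(t)+o(y^{-k/2}),
\]
where the $P_l$ are polynomials with rational coefficients that do not depend on $y$. We apply this to
\[
F_{y_0-1},\dots,F_{y_0+3},\qquad \theta=P(D_1<n),\qquad \theta+\omega=P(D_1<n+1).
\]
In each case $t$ is bounded and $y\ge\sigma^2$. For any fixed $k$ and large $b$, these seven numbers can thus be computed to within $\sigma^{-k}$ in time polynomial in $\log b$.

Recall that $m_y=\lambda f_y+(\lambda-y)G_y$, and that $(\beta,\gamma,\kappa)$ solves a linear system whose coefficients converge to those of a nonsingular one. Hence $2G/(bf)$, and after $N$ has been chosen every parameter in \eqref{parameters}, is obtained from the seven numbers and from known integers by a bounded number of arithmetic operations. By Lemma \ref{flat} and \eqref{sizes}, all operands and the reciprocals of all divisors are bounded by a fixed power of $\sigma$. Errors are therefore amplified by at most a fixed power of $\sigma$. A sufficiently large constant $k$ yields an admissible $N$ and the accuracy $\sigma^{-20}$.

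\end{document}
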